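# The Price of Unknown Curvature in the Isotropic Curvature Model: How Much Should a Gradient Be Homogenized?

Claude

*Autonomous unpublished manuscript*

## Abstract

Su's isotropic curvature model describes one iteration of a matrix-gradient method through a scalar curvature function $H$. When $H$ is increasing and $H(\sqrt x)$ is convex, the optimal update has a more homogeneous spectrum than the gradient, to a degree that depends on $H$. Within this model and growth condition, we determine how much of the optimal decrease can be guaranteed by a direction chosen without knowing $H$, when the learning rate is then tuned exactly. For $m\times n$ gradients with $d=\min\{m,n\}\ge2$, every deterministic rule loses a factor of at least $(d/16)^{1/3}$ in the worst case. Clipping the singular values at an explicit level never loses more than $(d/16)^{1/3}+2$. Among the updates $U\Sigma^pV^\top$ with $0\le p\le1$, only the square root has the optimal order, and it is asymptotically within a factor $4/3$ of the lower bound. The gradient and the orthogonalized gradient have worst-case losses of about $\sqrt d/2$ and $d$. These results follow from a formula that gives the worst-case loss of every direction, for every gradient, to within an additive 1. Finally, tuning $p$ with full knowledge of $H$ still leaves a worst-case loss of order $d^{3-2\sqrt2}$, while the best list of $k$ directions has worst-case loss of order $d^{1/(3k)}$.

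## 1 Introduction

An optimizer that treats weights as a matrix must decide what to do with the singular values of the gradient. Let $G=U\Sigma V^\top$ be the compact singular value decomposition. Gradient descent keeps $\Sigma$, and Muon [7] discards it, moving along $\operatorname{msgn}(G)=UV^\top$. Many recent methods lie between the two. Some use a fixed power $U\Sigma^pV^\top$ [2, 11], some adjust the exponent during training [9, 14], and others clip or threshold the spectrum (see [4] and its references).

The isotropic curvature model of Su [13] makes this choice a mathematical problem. It charges an update $Q$ the cost $\mathbb E H(\|Q\zeta\|)$, where $\zeta$ is a uniform unit vector. Under a super-quadratic growth condition on $H$, Su proves that an optimal update preserves the singular spaces of $G$ and the order of its singular values, and does not increase their ratios. Quadratic curvature gives gradient descent, and a sufficiently sharp kink gives orthogonalization for tall matrices of full rank. Su leaves open the right level of homogenization and proposes to estimate $H$ first, while cautioning that $H$ can change between layers and over time.

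Later work has sharpened the picture for a given $H$. Zeng [16] finds, up to universal factors, the slope that a kink needs for orthogonalization to be optimal, and computes the decrease that orthogonalization forgoes at specified penalties. Xu [15] allows a random input radius and shows that orthogonalization is optimal against a worst-case law of input directions. One-step comparisons of Muon and gradient descent on quadratic models appear in [1, 12]. In practice, however, the rule for the direction is usually fixed in advance, and the learning rate is tuned to the problem. It is therefore natural to ask whether the growth condition alone identifies a direction that is nearly optimal for every $H$.

In this paper, we show that it does not, and we measure the shortfall. We compare the optimal decrease in the model with the decrease along a direction at its best learning rate. With $d$ the smaller dimension of $G$, the smallest worst-case ratio that a deterministic rule can achieve lies between $(d/16)^{1/3}$ and $(d/16)^{1/3}+2$. The main step is to show that, up to an additive 1, the worst curvature function is always one of two extremes: a quadratic, or the hard wall obtained from $r^s$ as $s\to\infty$.

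This has several consequences for the methods above. Among fixed powers in $[0,1]$, only $p=1/2$ attains the order $d^{1/3}$. Adapting the exponent helps, but even an exponent chosen with knowledge of $H$ can lose a factor of order $d^{3-2\sqrt2}\approx d^{0.1716}$. Trying two clipped gradients already reduces the order to $d^{1/6}$. More generally, if $H$ grows no faster than $r^\beta$, the best list of $k$ directions has worst-case loss of order $\min\{d,\beta\}^{1/(3k)}$.

The idea of approximating a whole class of objectives by one solution, or by a short list, comes from simultaneous optimization and portfolios [3, 5]. To our knowledge, it has not been applied to the curvature functions of this model.

## 2 Isotropic Curvature Model with Unknown Curvature

### 2.1 Formulation

Throughout, $G\in\mathbb R^{m\times n}$ is nonzero, $d=\min\{m,n\}\ge2$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $G$. We write $\langle G,Q\rangle=\operatorname{Tr}(QG^\top)$, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Let $\zeta$ be uniform on the unit sphere of $\mathbb R^n$. The optimal decrease in the model of [13] is

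$$
\Delta_H(G)=\max_Q\ \big\{\langle G,Q\rangle-\Phi_H(Q)\big\},\qquad \Phi_H(Q)=\mathbb E\,H(\|Q\zeta\|). \tag{1}
$$

A *direction* is any matrix $D$ with $\langle G,D\rangle>0$. It need not share the singular spaces of $G$. Its decrease at the best learning rate, and its *loss factor*, are

$$
\Delta_H(G;D)=\max_{t\ge0}\ \big\{t\langle G,D\rangle-\Phi_H(tD)\big\},\qquad R_H(G,D)=\frac{\Delta_H(G)}{\Delta_H(G;D)}\ge1 .
$$

The learning rate may depend on $H$. Our lower bounds therefore hold for every way of choosing it.

### 2.2 Assumptions on Curvature

We use the growth condition of Su's homogenization theorem [13, Assumption 3.2], with the normalization $H(0)=0$.

**Assumption 2.1.** The function $H:[0,\infty)\to[0,\infty)$ is strictly increasing, $H(0)=0$, and $h(x)=H(\sqrt x)$ is convex.

Let $\mathcal H$ be the class of these functions. Each satisfies $H(r)\le H(1)r^2$ for $r\le1$ and $H(r)\ge H(1)r^2$ for $r\ge1$, so both maxima above are attained and positive. The worst-case loss factor of a direction is

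$$
R(G,D)=\sup_{H\in\mathcal H}R_H(G,D).
$$

To describe partial knowledge of the curvature, let $\mathcal H_\beta$, for $2\le\beta<\infty$, consist of those $H\in\mathcal H$ for which $H(r)/r^\beta$ is nonincreasing. We set $\mathcal H_\infty=\mathcal H$.

## 3 Analysis of the Model

We first evaluate a given direction, then find the best one, and finally allow a choice among several. All proofs are in Section 4.

### 3.1 Two Extreme Curvatures

Define

$$
a(G,D)=\frac{\|G\|_F^2\|D\|_F^2}{\langle G,D\rangle^2},\qquad b(G,D)=\frac{\|G\|_*\|D\|_{\rm op}}{\langle G,D\rangle},\qquad M=\max\{a,b\}.
$$

Both quantities are at least 1. The first is the loss factor under quadratic curvature. The second is the loss factor under a hard wall, which allows all updates with $\|Q\|_{\rm op}\le1$ at no cost and forbids the others.

**Theorem 1.** *For every $G$ and every direction $D$,*

$$
M\le R(G,D)\le\sqrt{M^2+2M}<M+1 .
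$$

The content is in the upper bound. A function in $\mathcal H$ may have many kinks and may change its growth rate at every scale. None of this makes a direction appreciably worse than it is at one of the two extremes.

The two extremes act differently: $a$ is the square of a ratio of norms, whereas $b$ is a first power. This asymmetry produces the exponent $1/3$ below.

### 3.2 The Minimax Level of Homogenization

For $\theta>0$, call $C_\theta=U\min\{\Sigma,\theta\}V^\top$ a *clipped gradient*, with the minimum taken on the diagonal.

**Theorem 2.**

*(a) For every $G$ there is a level $\theta\in(0,\sigma_1]$ with $a(G,C_\theta)=b(G,C_\theta)$. At this level,*

$$
R(G,C_\theta)\le1+\inf_D R(G,D)\qquad\text{and}\qquad R(G,C_\theta)\le(d/16)^{1/3}+2 .
$$

*(b) If $G$ has the $d$ singular values $1,\varepsilon,\dots,\varepsilon$, where $\varepsilon=(2d^2)^{-1/3}$, then every direction satisfies $R(G,D)\ge(d/16)^{1/3}$.*

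*Consequently,*

$$
(d/16)^{1/3}\ \le\ \sup_G\,\inf_D\,R(G,D)\ \le\ (d/16)^{1/3}+2 .
$$

Part (b) limits every strengthening of Su's homogenization theorem under its original hypothesis. No direction computed from $G$ alone, at any computational cost, can be guaranteed more than a fraction $(16/d)^{1/3}$ of the optimal decrease. Part (a) gives a rule that is optimal up to an additive 1 for each individual gradient.

We turn to the power family. For $0\le p\le1$, put

$$
D_p=U\Sigma^pV^\top,\qquad R_p(d)=\sup_G R(G,D_p),\qquad \gamma_p=\frac{p^{p/(1+p)}}{1+p},
$$

with $\gamma_0=1$. The following bounds are uniform in $\max\{m,n\}$.

**Theorem 3.** *For $1/2\le p\le1$,*

$$
\gamma_p\,d^{\frac p{1+p}}\le R_p(d)\le\gamma_p\,d^{\frac p{1+p}}+2 .
$$

*For fixed $0\le p<1/2$, as $d\to\infty$,*

$$
R_p(d)=(\gamma_p^2+o(1))\,d^{\frac{1-p}{1+p}} .
$$

The exponent $\max\{p,1-p\}/(1+p)$ has its unique minimum at $p=1/2$, where

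$$
\gamma_{1/2}\,d^{1/3}=\tfrac43\,(d/16)^{1/3}.
$$

Thus the square root, which has no level to select, is asymptotically within a factor $4/3$ of the best deterministic rule.

For illustration, take $d=4096$. The minimax loss factor lies between 6.3 and 8.4, and that of the square root lies between 8.4 and 10.5. The worst case for gradient descent lies between 32 and 34. For exact orthogonalization it is at least 4096, as shown by full-rank gradients that approach rank one.

### 3.3 Choosing Among Several Directions

One might hope to avoid the lower bound by tuning the exponent together with the learning rate. The next result gives the order of what remains.

**Theorem 4.** *There is an absolute constant $c>0$ such that*

$$
c\,d^{\,3-2\sqrt2}\ \le\ \sup_G\,\sup_{H\in\mathcal H}\ \inf_{0\le p\le1}R_H(G,D_p)\ \le\ 16\,d^{\,3-2\sqrt2}.
$$

*The lower bound also holds when the infimum is over all real $p$.*

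The hard gradient has three groups of singular values, and a good update must concentrate on the middle group. Large exponents give too much weight to the top group, and small exponents give too much to the bottom group.

Suppose instead that we list $k$ directions after seeing $G$, and keep the best once $H$ is revealed.

**Theorem 5.** *Let $2\le\beta\le\infty$ and $N=\min\{d,\beta\}$.*

*(a) For every integer $k\ge1$,*

$$
\frac{N^{1/(3k)}}{320}\ \le\ \sup_G\ \inf_{D^{(1)},\dots,D^{(k)}}\ \sup_{H\in\mathcal H_\beta}\ \min_j R_H(G,D^{(j)})\ \le\ 16\,N^{1/(3k)} .
$$

*Clipped gradients achieve the upper bound.*

*(b) For one random direction, whose law $\mu$ may depend on $G$,*

$$
\sup_G\ \inf_\mu\ \sup_{H\in\mathcal H_\beta}\ \frac{\Delta_H(G)}{\mathbb E_{D\sim\mu}\Delta_H(G;D)}=\Theta(\log N),
$$

*with absolute implied constants.*

Hence a list of order $\log N$ is necessary and sufficient for a constant loss factor. Since $1/6<3-2\sqrt2$, two clipped gradients have a better worst-case order than the whole family of powers.

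The case $k=1$ shows when unknown curvature is costly. A loss of order $d^{1/3}$ arises once growth exponents comparable to $d$ are allowed, and no kink is needed: the lower bounds use polynomials $c_1r^2+c_2r^s$. If the growth exponent is known to be bounded, the minimax loss is bounded independently of the dimension.

*Remark 3.1.* The five theorems also hold for inputs $\varrho\zeta$ with an independent radius $\varrho>0$ having all moments, such as Gaussian inputs. One then considers those $H$ for which $\bar H(r)=\mathbb EH(\varrho r)$ is finite. As observed in [15], the radius replaces $H$ by $\bar H$. This operation preserves each class $\mathcal H_\beta$, and it only rescales the coefficients of the powers used in our lower bounds.

## 4 Proofs

Fix $H\in\mathcal H$ and write $\Phi=\Phi_H$. For $x\in[0,\infty)^n$, let

$$
F(x)=\mathbb E\,h\Big(\sum_i x_i\zeta_i^2\Big).
$$

This function is convex, symmetric and nondecreasing in each coordinate. We have $\Phi(Q)=F(x)$ when $x$ lists the eigenvalues of $Q^\top Q$. Let $\mathbf 1_K$ be the vector with $K$ ones followed by zeros, and let $Z_K=\zeta_1^2+\dots+\zeta_K^2$. For $1\le K<n$, this variable has the Beta$(K/2,(n-K)/2)$ law.

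Our upper bounds on $R_H$ use one observation. If $Q^\star$ solves (1) and $Q$ is a positive multiple of $D$, then

$$
\langle G,Q\rangle=\rho\langle G,Q^\star\rangle\ \text{ and }\ \Phi(Q)\le\rho\,\Phi(Q^\star)\quad\Longrightarrow\quad R_H(G,D)\le1/\rho. \tag{2}
$$

Our lower bounds over all directions use the fact that any splitting $G=G'+G''$ gives

$$
\langle G,D\rangle\le\|G'\|_*\|D\|_{\rm op}+\|G''\|_F\|D\|_F. \tag{3}
$$

Such splittings are familiar from the $K$-functional of the pair $(\ell_1,\ell_2)$; see [10]. We also use von Neumann's inequality $\langle G,Q\rangle\le\sum_i\sigma_i(G)\sigma_i(Q)$, with both spectra in decreasing order [6].

### 4.1 Proofs for Sections 3.1 and 3.2

Theorem 1 rests on comparing two updates with a common flat spectrum.

**Lemma 4.1.** *Let $1\le K\le n$ be an integer, let $c>0$, and let $x,y\in[0,\infty)^n$.*

*(a) If $\max_i x_i\le c$ and $\sum_i x_i\le Kc$, then $F(x)\le\dfrac{\sum_i x_i}{Kc}F(c\mathbf 1_K)$.*

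*(b) If $K\ge2$ and $y_1+\dots+y_K=Kc$, then $F(y)\ge\dfrac{\sum_i y_i}{Kc}F(c\mathbf 1_K)$.*

*Proof.* (a) The constraints define a polytope whose vertices are the permutations of $c\mathbf 1_j$ with $0\le j\le K$. By convexity it suffices to check these vertices. Since $h$ is convex and $h(0)=0$,

$$
h(cZ_j)\le\frac{Z_j}{Z_K}\,h(cZ_K).
$$

The first $K$ coordinates are exchangeable, so the right side has expectation $(j/K)F(c\mathbf 1_K)$.

(b) If $K=n$, average $y$ over all permutations and use convexity. Otherwise, let $c'$ be the mean of the last $n-K$ coordinates of $y$. Put $Z=Z_K$ and $g(z)=h(cz)$, and let $g'$ be the right derivative. Averaging over permutations within the two blocks, and then using convexity of $g$, gives

$$
F(y)\ge\mathbb E\,h\big(cZ+c'(1-Z)\big)\ge\mathbb Eg(Z)+\frac{c'}{c}\,\mathbb E\big[(1-Z)g'(Z)\big].
$$

Integration by parts against the beta density gives

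$$
2\,\mathbb E\big[(1-Z)g'(Z)\big]=(n-K)\,\mathbb Eg(Z)-(K-2)\,\mathbb E\Big[(1-Z)\frac{g(Z)}Z\Big].
$$

The boundary terms vanish because $g(0)=0$ and $2\le K<n$. Since $g(z)/z\le g'(z)$ and $K\ge2$, we obtain $K\,\mathbb E[(1-Z)g'(Z)]\ge(n-K)\,\mathbb Eg(Z)$. Therefore

$$
F(y)\ge\Big(1+\frac{(n-K)c'}{Kc}\Big)\mathbb Eg(Z),
$$

which is the claim. ∎

*Proof of Theorem 1.* For $H(r)=r^2$ we have $\Phi(Q)=\|Q\|_F^2/n$, and so $R_H=a$. For $H(r)=r^s$, put $|D|_s=(\mathbb E\|D\zeta\|^s)^{1/s}$. Then

$$
\Delta_H(G;D)=c_s\big(\langle G,D\rangle/|D|_s\big)^{s/(s-1)},
$$

where $c_s$ depends only on $s$. As $s\to\infty$, $|D|_s\to\|D\|_{\rm op}$. Comparing $D$ with $UV^\top$ gives $\liminf_s R_H\ge b$. Thus $R\ge M$.

For the upper bound, fix $H$ and a solution $Q^\star$ of (1). Let $q_1\ge\dots\ge q_n$ be its singular values, padding all spectra with zeros. Set

$$
I=\langle G,Q^\star\rangle>0,\qquad \ell=\frac I{\|G\|_*},\qquad \nu=\frac{\|G\|_*^2}{\|G\|_F^2}\in[1,d].
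$$

The quantity $\nu$ is the nuclear rank of [1]. By Cauchy–Schwarz, $\|Q^\star\|_F^2\ge\ell^2\nu$. Choose

$$
K=\max\{2,\lceil\nu/M\rceil\}\le n,\qquad c=\frac1K\sum_{i\le K}q_i^2 .
$$

Von Neumann's inequality and Cauchy–Schwarz give

$$
I\le q_K\|G\|_*+\sum_{i\le K}\sigma_i(q_i-q_K)
\le\Big(\frac{\|G\|_*^2}K+\|G\|_F^2\Big)^{1/2}\Big(Kq_K^2+\sum_{i\le K}(q_i-q_K)^2\Big)^{1/2}.
$$

The last factor is at most $\sqrt{Kc}$. Hence

$$
c\ge\frac{\ell^2\nu}{\nu+K}. \tag{4}
$$

Let $\rho=(M^2+2M)^{-1/2}$, and let $Q$ be the multiple of $D$ with $\langle G,Q\rangle=\rho I$. By the definitions of $a$ and $b$,

$$
\|Q\|_{\rm op}^2=b^2\rho^2\ell^2\le\frac{\ell^2M}{M+2},\qquad \|Q\|_F^2=a\rho^2\ell^2\nu\le\frac{\ell^2\nu}{M+2}. \tag{5}
$$

We claim that $\|Q\|_{\rm op}^2\le c$ and $\|Q\|_F^2\le Kc$. If $\nu\ge M$, then $\nu/M\le K\le2\nu/M$. In this case (4) gives $c\ge\ell^2M/(M+2)$, and both claims follow from (5). If $\nu<M$, then $K=2$, and (4) gives $c\ge\ell^2\nu/(M+2)\ge\|Q\|_F^2$, which again implies both claims.

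Now apply Lemma 4.1(a) to $Q$ and Lemma 4.1(b) to $Q^\star$:

$$
\Phi(Q)\le\frac{\|Q\|_F^2}{\|Q^\star\|_F^2}\,\Phi(Q^\star)\le\frac{\Phi(Q^\star)}{M+2}\le\rho\,\Phi(Q^\star).
$$

The theorem follows from (2). ∎

*Proof of Theorem 2.* (a) When $\theta$ is the smallest positive singular value, $b=1\le a$. When $\theta=\sigma_1$, $a=1\le b$. By continuity, $a=b$ at some level in between. Both quantities are scale invariant, so in estimating them we may take this level to be 1. Put

$$
u=\|C_1\|_F^2,\qquad e=\|G-C_1\|_*=\sum_i(\sigma_i-1)_+ .
$$

Then $\|C_1\|_{\rm op}=1$ and $\langle G,C_1\rangle=u+e$.

Suppose a direction $D$ had $M(G,D)<M(G,C_1)$. Scale it so that $\langle G,D\rangle=u+e$. Then $\|D\|_F<\sqrt u$ and $\|D\|_{\rm op}<1$, and (3) with $G''=C_1$ gives $\langle G,D\rangle<u+e$, a contradiction. So $C_1$ minimizes $M$, and Theorem 1 yields the first bound.

Next, $\|G\|_F^2\le u+2e+e^2$ and $\|G\|_*\le\sqrt{du}+e$. It follows that

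$$
a-1\le\frac{ue^2}{(u+e)^2},\qquad b-1\le\frac{\sqrt{du}}{u+e}.
$$

Since $a=b=M$,

$$
(M-1)^3=(a-1)(b-1)^2\le d\Big(\frac{ue}{(u+e)^2}\Big)^2\le\frac d{16}.
$$

Theorem 1 yields the second bound.

(b) Put $\lambda=(d/16)^{1/3}$, so that $\varepsilon=2\lambda/d$ and $\varepsilon\sqrt{d\lambda}=1/2$. Normalize $\langle G,D\rangle=1$. Since $\|G\|_*\ge d\varepsilon$ and $\|G\|_F\ge1$, we have $\|D\|_{\rm op}\le M/(d\varepsilon)$ and $\|D\|_F\le\sqrt M$. Apply (3) with $G''=\varepsilon UV^\top$, for which $\|G'\|_*\le1$:

$$
1\le\frac M{d\varepsilon}+\varepsilon\sqrt{dM}=\frac12\cdot\frac M\lambda+\frac12\sqrt{\frac M\lambda}.
$$

Thus $R(G,D)\ge M\ge\lambda$. ∎

*Remark 4.1.* A polynomial loss does not require a gap in the spectrum. For $\sigma_i=i^{-2/3}$, $1\le i\le d$, splitting after the $j$th singular value gives $1\le3M(j/d)^{1/3}+(3Mj^{-1/3})^{1/2}$. Taking $j=\lceil\sqrt d\,\rceil$ shows that every direction has $R(G,D)=\Omega(d^{1/6})$.

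*Proof of Theorem 3.* By Theorem 1 it suffices to estimate $M$. Put $w=p/(1+p)$, so that $\gamma_p=\sup_{0<t<1}t^w(1-t)^{1-w}$. Scale $G$ so that the numbers $\pi_i=\sigma_i^{1+p}$ sum to 1. With sums over the positive singular values,

$$
a=\sum_i\pi_i^{2w}\,\sum_i\pi_i^{2-2w},\qquad b=\pi_1^w\sum_i\pi_i^{1-w}.
$$

Concavity gives

$$
b\le\pi_1+(d-1)^w\pi_1^w(1-\pi_1)^{1-w}\le1+\gamma_pd^w. \tag{6}
$$

Suppose $p\ge1/2$, that is, $1/3\le w\le1/2$. Then $\sum\pi_i^{2w}\le\pi_1^{3w-1}\sum\pi_i^{1-w}$ and $\sum\pi_i^{2-2w}\le\pi_1^{1-2w}$. Hence $a\le b$, and (6) proves the upper bound. For the lower bound, give one index mass $w$ and divide the rest equally among the other $d-1$. Then

$$
b\ge w+\gamma_p(d-1)^w\ge\gamma_pd^w,
$$

because $d^w-(d-1)^w\le w$ and $\gamma_p\le1$.

Suppose $p<1/2$. Then $w<1-2w$, so (6) gives $b=o(d^{1-2w})$ uniformly in $G$. Fix $\delta\in(0,1)$, and let $t$ be the total mass of those $\pi_i$ that exceed $\delta$. There are at most $1/\delta$ of them. With the convention $0^0=1$,

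$$
a\le\big(\delta^{-1}+d^{1-2w}(1-t)^{2w}\big)\big(t^{2-2w}+\delta^{1-2w}\big)\le\frac2\delta+(\gamma_p^2+\delta^{1-2w})\,d^{1-2w}.
$$

Let $d\to\infty$ and then $\delta\to0$ to obtain the upper bound. Conversely, one mass $t\in(0,1)$ and $d-1$ equal masses give $a\ge(d-1)^{1-2w}(1-t)^{2w}t^{2-2w}$. The supremum of the right side is $\gamma_p^2(d-1)^{1-2w}$. Finally, $1-2w=(1-p)/(1+p)$. ∎

### 4.2 Proofs for Section 3.3

With several directions, curvatures between the two extremes also matter. For $\kappa\ge1$, define

$$
v(\kappa)=\max\{\langle G,Q\rangle:\ \|Q\|_{\rm op}\le1,\ \|Q\|_F^2\le\kappa\}.
$$

The function $v$ is nondecreasing, and rescaling feasible matrices shows that $v(\kappa)/\sqrt\kappa$ is nonincreasing.

The maximum is attained by a multiple of a clipped gradient. If $\kappa\ge\operatorname{rank}G$, take $UV^\top$. Otherwise, choose $\theta$ with $\|C_\theta/\theta\|_F^2=\kappa$. Then (3) with $G''=C_\theta$ is an equality at $C_\theta/\theta$, which proves that this matrix is optimal.

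The next lemma expresses the classical principle that the size of $\|Q\zeta\|$ is governed by $\|Q\|_F$ and $\|Q\|_{\rm op}$. We use Lévy's isoperimetric inequality in the following form [8, Chapter 2]. If $\phi$ is 1-Lipschitz for the geodesic distance on the sphere and has median $\phi_0$, then

$$
\mathbb P\big(\phi(\zeta)>\phi_0+t\big)\le\mathbb P(\arcsin\zeta_1>t)\qquad\text{for all }t\ge0 .
$$

**Lemma 4.2.** *For every $G$ and $H\in\mathcal H_\beta$, there is $\kappa\in[1,\min\{d,\beta\}]$ such that every direction satisfies*

$$
R_H(G,D)\le16\,T,\qquad T=\max\Big\{1,\ \frac{v(\kappa)\|D\|_{\rm op}}{\langle G,D\rangle},\ \frac{v(\kappa)^2\|D\|_F^2}{\kappa\langle G,D\rangle^2}\Big\}.
$$

*Proof.* Let $Q^\star$ solve (1), and put

$$
f=\|Q^\star\|_F^2,\qquad \kappa=\min\{f/\|Q^\star\|_{\rm op}^2,\ \beta\},\qquad K=\lceil\kappa\rceil,\qquad c=\frac f{16\kappa}.
$$

Jensen's inequality gives $h(f/n)\le\Phi(Q^\star)$. We first show that

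$$
\mathbb E\,h(f\zeta_1^2/\kappa)\le2\,\Phi(Q^\star). \tag{7}
$$

If $f/\kappa=\|Q^\star\|_{\rm op}^2$, this follows from monotonicity of $F$. Otherwise $\kappa=\beta<\infty$, and $h(tx)\le(1+t^{\beta/2})h(x)$ for all $t,x\ge0$. Take $x=f/n$ and $t=n\zeta_1^2/\beta$. For a standard Gaussian variable $\xi$, we have $\mathbb E|\sqrt n\zeta_1|^\beta\le\mathbb E|\xi|^\beta\le\beta^{\beta/2}$, which gives (7).

Next, $Z_K$ is stochastically dominated by $4K/n+2\zeta_1^2$. This is trivial for $K=n$. For $K<n$, the function $\phi=\arcsin\sqrt{Z_K}$ is the geodesic distance to $\{Z_K=0\}$, so it is 1-Lipschitz. Markov's inequality gives $\sin^2\phi_0\le2K/n$. Moreover,

$$
\sqrt{Z_K}\le\sin\phi_0+\sin\big((\phi-\phi_0)_+\big),
$$

and Lévy's inequality shows that the last term is stochastically dominated by $|\zeta_1|$. Squaring proves the assertion.

Since $K\le2\kappa$, convexity of $h$ and (7) now give

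$$
F(c\mathbf 1_K)\le\mathbb E\,h\Big(\frac12\cdot\frac fn+\frac18\cdot\frac{f\zeta_1^2}\kappa\Big)\le\Big(\frac12+\frac14\Big)\Phi(Q^\star)\le\Phi(Q^\star).
$$

The matrix $\sqrt{\kappa/f}\,Q^\star$ is feasible for $v(\kappa)$, so $\langle G,Q^\star\rangle\le v(\kappa)\sqrt{f/\kappa}$. Set $\rho=1/(16T)$, and let $Q$ be the multiple of $D$ with $\langle G,Q\rangle=\rho\langle G,Q^\star\rangle$. Then

$$
\|Q\|_{\rm op}^2\le\rho^2T^2f/\kappa\le c,\qquad \|Q\|_F^2\le\rho^2Tf=\rho\kappa c\le\rho Kc .
$$

By Lemma 4.1(a), $\Phi(Q)\le\rho F(c\mathbf 1_K)\le\rho\,\Phi(Q^\star)$. Now apply (2). ∎

The second lemma supplies hard curvature functions.

**Lemma 4.3.** *Let $J\ge1$ be an integer and suppose $\sigma_J\ge\theta>0$. There is a polynomial $H(r)=c_1r^2+c_2r^{2J}\in\mathcal H_{2J}$ such that every direction satisfies*

$$
R_H(G,D)\ge\frac1{20}\max\Big\{\frac{J\theta\|D\|_{\rm op}}{\langle G,D\rangle},\ \frac{J\theta^2\|D\|_F^2}{\langle G,D\rangle^2}\Big\}.
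$$

*Proof.* Take $c_1=n\theta$ and $c_2=J\theta/\mathbb E\zeta_1^{2J}$. The beta moment formula gives

$$
\frac{\mathbb EZ_J^J}{\mathbb E\zeta_1^{2J}}=\prod_{i=0}^{J-1}\frac{J+2i}{1+2i}\le\prod_{i=0}^{J-1}\frac{2J+2i}{1+2i}=2^{2J-1}.
$$

Consider the update with singular value $1/10$ on the top $J$ singular pairs of $G$ and zero elsewhere. It shows that

$$
\Delta_H(G)\ge J\theta\Big(\frac1{10}-\frac1{100}-\Big(\frac4{100}\Big)^J\Big)\ge\frac{J\theta}{20}.
$$

On the other hand, $\Phi(Q)\ge\theta\|Q\|_F^2+J\theta\|Q\|_{\rm op}^{2J}$ for every $Q$. The first term gives $\Delta_H(G;D)\le\langle G,D\rangle^2/(4\theta\|D\|_F^2)$, which proves the Frobenius bound.

For the spectral bound, put $x=\langle G,D\rangle/\|D\|_{\rm op}$. If $x>J\theta$, the bound follows from $R_H\ge1$. If $x\le J\theta$, it follows from

$$
\Delta_H(G;D)\le\max_{t\ge0}\,(tx-J\theta t^{2J})\le x,
$$

since the expression being maximized is nonpositive for $t\ge1$. ∎

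*Proof of Theorem 4.* Write $S_t=\sum_{\sigma_i>0}\sigma_i^t$, so that $\langle G,D_p\rangle=S_{1+p}$ and $\|D_p\|_F^2=S_{2p}$. The function $p(1-p)/(1+p)$ attains its maximum on $[0,1]$ at $p_0=\sqrt2-1$. Since $(1-p_0)/(1+p_0)=p_0$, the maximum is $p_0^2=3-2\sqrt2$.

For the upper bound, take $\kappa$ from Lemma 4.2. For this fixed $\kappa$, the quantity $T$ is invariant under scaling of $G$. In estimating it we may assume $v(\kappa)=\kappa$, and then $\sigma_1\le v(\kappa)\le d$.

Let $0<p\le1$. The singular values of a matrix feasible for $v(\kappa)$ satisfy $\sum q_i^{1+1/p}\le\kappa$. The inequalities of von Neumann and Hölder give $\kappa\le S_{1+p}^{1/(1+p)}\kappa^{p/(1+p)}$, that is, $S_{1+p}\ge\kappa$. This also holds for $p=0$, since $v(\kappa)\le\|G\|_*$. The two nontrivial terms of $T$ for $D_p$ are therefore at most $\sigma_1^p$ and

$$
\frac{S_{2p}}{S_{1+p}}\le\Big(\frac d{S_{1+p}}\Big)^{\frac{1-p}{1+p}}\le d^{\frac{1-p}{1+p}}\,\sigma_1^{-(1-p)},
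$$

where the first step is Hölder's inequality. If $\sigma_1\le1$, the choice $p=1$ gives $T=1$. Otherwise choose $p\in[0,1]$ with $\sigma_1=d^{(1-p)/(1+p)}$. Both bounds then equal $d^{p(1-p)/(1+p)}\le d^{p_0^2}$.

For the lower bound we may assume that $d$ exceeds an absolute constant. Let $J=\lfloor d^{1-p_0}\rfloor$ and $J'=\lfloor d/2\rfloor$, so that $J+1\le J'$. Give $G$ the nonzero singular values

$$
J^{1/(1+p_0)}\ \text{ once},\qquad 1\ \text{ with multiplicity }J,\qquad (J/J')^{1/(1+p_0)}\ \text{ with multiplicity }J'.
$$

Lemma 4.3 with $\theta=1$ provides one $H$ such that, for all real $p$,

$$
20\,R_H(G,D_p)\ge\max\{X(p),Y(p)\},\qquad X(p)=\frac{J\sigma_1^p}{S_{1+p}},\quad Y(p)=\frac{JS_{2p}}{S_{1+p}^2}.
$$

The function $X$ is nondecreasing, because $S_{1+p}/\sigma_1^p=\sum\sigma_i(\sigma_i/\sigma_1)^p$. The function $\psi(t)=\log S_t$ is convex, so $(\log Y)'=2\psi'(2p)-2\psi'(1+p)\le0$ for $p\le1$. Thus $\max\{X(p),Y(p)\}\ge\min\{X(p_0),Y(p_0)\}$ for every $p$. Since $S_{1+p_0}=3J$,

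$$
X(p_0)=\tfrac13J^{p_0/(1+p_0)},\qquad Y(p_0)\ge\tfrac19(J'/J)^{p_0}.
$$

Both right sides have order $d^{p_0^2}$. ∎

*Proof of Theorem 5.* We begin with the upper bounds. Put $\Lambda=N^{1/(3k)}$ and $\kappa_j=\Lambda^{3j-2}$ for $1\le j\le k$. Let $D^{(j)}$ be a multiple of a clipped gradient attaining $v(\kappa_j)$.

Given $H$, take $\kappa\in[1,N]$ from Lemma 4.2, and choose $j$ with $\kappa_j/\Lambda\le\kappa\le\Lambda^2\kappa_j$. The monotonicity properties of $v$ give $v(\kappa)/v(\kappa_j)\le\max\{1,\sqrt{\kappa/\kappa_j}\}$. For the direction $D^{(j)}$, therefore,

$$
T\le\max\big\{1,\ \sqrt{\kappa/\kappa_j},\ \kappa_j/\kappa\big\}\le\Lambda .
$$

This proves the upper bound in (a). For (b), take $k=\lceil\log N\rceil$ and choose uniformly from this list. The resulting ratio is at most $16e^{1/3}k$.

For the lower bounds, let $L\ge2$ and $k\ge0$ be integers with $2L^{3k}\le N$. For each level $j=0,\dots,k$, give $G$ the singular value $L^{-2j}$ with multiplicity $L^{3j}$. The rank is at most $2L^{3k}\le d$. Lemma 4.3 with $J=L^{3j}$ and $\theta=L^{-2j}$ provides $H_j\in\mathcal H_\beta$ such that, under the normalization $\langle G,D\rangle=1$,

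$$
20\,R_{H_j}(G,D)\ge\max\big\{L^j\|D\|_{\rm op},\ L^{-j}\|D\|_F^2\big\}. \tag{8}
$$

For any integer $l$, the levels $j\le l$ have total nuclear norm at most $2L^l$. The remaining levels have squared Frobenius norm at most $2L^{-l-1}$. By (3),

$$
1\le2L^l\|D\|_{\rm op}+\sqrt{2L^{-l-1}}\,\|D\|_F. \tag{9}
$$

Let $l(D)$ be the least integer $l$ with $\|D\|_{\rm op}>L^{-l}/4$. Applying (9) at $l(D)-1$ gives $\|D\|_F^2\ge L^{l(D)}/8$. Substituting both estimates in (8), we find

$$
R_{H_j}(G,D)\ge\frac{L^{|j-l(D)|}}{160}\qquad(0\le j\le k). \tag{10}
$$

Given $k$ directions, one of the $k+1$ levels differs from all their values $l(D)$. At that level, every listed direction has loss factor at least $L/160$. If $N^{1/(3k)}\ge3$, take $L=\lfloor(N/2)^{1/(3k)}\rfloor$, which is at least $\max\{2,N^{1/(3k)}/2\}$. If $N^{1/(3k)}<3$, the claimed bound is below 1. This proves (a).

For (b), take $L=2$ and $k=\lfloor\log_8(N/2)\rfloor$. By (10), $\sum_j1/R_{H_j}(G,D)\le480$ for every $D$. Hence, for every law $\mu$, some $j$ satisfies

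$$
\mathbb E_{D\sim\mu}\Delta_{H_j}(G;D)\le\frac{480}{k+1}\,\Delta_{H_j}(G).
$$

Since $k+1$ has order $\log N$, the proof is complete. ∎

## 5 Discussion

Su's growth condition implies that the spectrum of the gradient should be homogenized. We have determined how far that conclusion can be turned into a rule. Without further information on the curvature, the best deterministic guarantee is about a fraction $(16/d)^{1/3}$ of the optimal decrease. Balanced clipping attains it asymptotically, and the square root attains three quarters of it.

These are worst-case statements about one step of a surrogate model, and they do not rank optimizers in training. Dong and Sawin [2] find that fractional powers help in finetuning but trail Muon in pretraining. Zeng [16] measures a dependence of the loss on output orientation, which no function $H$ captures. Moreover, Su's GPT-2 measurements suggest growth exponents near 2.2. If such a bound holds at all relevant scales, Theorem 5 shows that unknown curvature costs only a constant factor. The large losses occur when one cannot tell nearly quadratic growth from the abrupt growth that favors orthogonalization.

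On the technical side, we do not know whether the additive 1 in Theorem 1 can be removed, or what the leading constants in Theorems 4 and 5 are. It would also be useful to know how the minimax exponent changes with gradient noise. On the practical side, the last two theorems suggest an experiment: when a second parameter is tuned along with the learning rate, compare a few clipping levels with a sweep over exponents.
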